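# The Bias–Variance Trade-Off of Early Stopping in Gradient Descent for Overparameterized Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study early-stopped gradient descent (GD) for well-specified logistic regression with Gaussian features and bounded signal strength. First, we prove a bias–variance bound on the excess risk of the last iterate that holds for every covariance and has no logarithmic factors. It sharpens the bounds of Wu, Bartlett, Telgarsky and Yu (2025). Under source and capacity conditions it improves their rates polynomially for all exponents and attains the minimax rate. Second, for spectra with a light tail, including all power laws, we prove a matching lower bound for each instance. For the same spectra, the maximum $\ell_2$-margin classifier has constant excess zero-one error, as those authors conjectured. Finally, for these spectra GD is never worse than $\ell_2$-regularization by more than a constant factor, and it can be polynomially better. The main tool is a first-order expansion of the GD path around its population counterpart.

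## 1 Introduction

When a model has more parameters than training examples, the training algorithm decides how well it generalizes. For *gradient descent* (GD), the simplest control is the stopping time. Stopping too soon leaves signal unfitted, and stopping too late fits the noise.

In linear regression this trade-off is understood in detail. Early-stopped GD attains minimax rates under source and capacity conditions, and it is never worse than ridge regression by more than a constant factor (see Wu et al., 2025b, and the references there). The proofs use a closed form for the iterates.

Logistic regression has no such closed form. Wu et al. (2025a) proved that early-stopped GD is consistent and calibrated for every well-specified Gaussian problem. Buna et al. (2026) obtained minimax rates for Gaussian mixture classification when the optimal parameter has bounded Euclidean norm. Both analyses use only that the stopped iterate has small empirical risk and small norm. They therefore do not exploit further regularity of the signal or distinguish GD from $\ell_2$-regularization. Wu et al. (2025a) left three questions open. What is the true bias–variance trade-off of early stopping? Does the limit of GD have constant excess zero-one error when the spectrum decays fast? Can GD and $\ell_2$-regularization have different rates?

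**Contributions.** We address these questions in the noisy, well-specified model of Wu et al. (2025a).

1. **A sharp upper bound.** We bound the excess risk of GD by the bias of population GD, a variance term, and a second-order term (Theorem 3.1). This yields the minimax rate for all source and capacity exponents, whether or not the true parameter has finite norm. A validation sample suffices to choose the stopping time.

2. **Matching lower bounds.** Under a tail condition on the spectrum, the second-order term is absorbed by the variance, and the bound is tight for each instance (Theorem 4.1). Under the same condition, asymptotic GD has constant excess zero-one error (Theorem 4.2).

3. **Advantages over $\ell_2$-regularization.** Under the tail condition, GD matches $\ell_2$-regularization up to a constant factor on every instance. For smooth signals it is polynomially better (Theorem 5.1).

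**Notation.** The positive constants $c$ and $C$ may change between occurrences. They depend only on $B$ from Assumption 1, and also on $K$ when Assumption 2 is in force. In statements about power laws they may depend on the exponents and implied constants. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ for $f\lesssim g\lesssim f$. For a positive semi-definite (PSD) operator $A$, let $\|v\|_A^2:=v^\top Av$.

## 2 Preliminaries

Let $x$ be a feature vector in a separable Hilbert space $\mathbb H$, with label $y\in\{\pm1\}$. Put $\ell(z):=\ln(1+e^{-z})$ and $\sigma(z):=1/(1+e^{-z})$. The logistic risk, zero-one error and calibration error are
$$L(w):=\mathbb E\,\ell(yx^\top w),\qquad \mathcal E(w):=\Pr(yx^\top w\le0),\qquad \mathcal C(w):=\mathbb E\,\big|\sigma(x^\top w)-\Pr(y=1\mid x)\big|^2 .$$

**Gradient descent.** Given $n$ independent examples, let $\hat L(w):=\frac1n\sum_i\ell(y_ix_i^\top w)$, and let $X$ have rows $x_i^\top$. GD and *population GD* are
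$$w_{s+1}=w_s-\eta\nabla\hat L(w_s),\qquad \bar w_{s+1}=\bar w_s-\eta\nabla L(\bar w_s),\qquad w_0=\bar w_0=0 .$$

**Data model.** The following assumption is in force throughout.

**Assumption 1 (Well-specification).** We have $x\sim\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma<\infty$, and $\Pr(y\mid x)=\sigma(yx^\top w^*)$ with $\|w^*\|_\Sigma\le B$ for some $B>0$.

We discard the kernel of $\Sigma$ and work in its eigenbasis. The eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_j:=0$ beyond the rank. We allow $\|w^*\|=\infty$, in which case $x^\top w^*$ is an $L^2$ limit. **The stepsize always satisfies $0<\eta\le1/\lambda_1$**, which covers the stepsizes in the risk bounds of Wu et al. (2025a).

Write $\mathcal R(w):=L(w)-L(w^*)$. The next proposition collects standard comparisons, variants of which appear in Wu et al. (2025a). Proofs for this section are in Appendix A.

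**Proposition 2.1 (Basic properties).** Let $\rho:=\|w-w^*\|_\Sigma$.

- **A.** $\min\{\rho,\rho^2\}\lesssim\mathcal R(w)\le\rho^2/8$.
- **B.** $\mathcal C(w)\asymp\min\{1,\rho^2\}\asymp\min\{1,\mathcal R(w)\}$.
- **C.** Let $w,w^*\neq0$, and let $\vartheta$ be the angle between $\Sigma^{1/2}w$ and $\Sigma^{1/2}w^*$. Then $\mathcal E(w)-\mathcal E(w^*)\asymp\|w^*\|_\Sigma(1-\cos\vartheta)\lesssim\rho^2/\|w^*\|_\Sigma$.

**Bias and effective dimensions.** For a stopping time $t$, define $T:=\eta t$ and
$$\mathrm{Bias}(t):=\|\bar w_t-w^*\|_\Sigma^2,\qquad \nu_j:=\min\{1,T\lambda_j\},\qquad D_1:=\sum_j\nu_j,\qquad D_2:=\sum_j\nu_j^2 .$$
We write $D_2(T)$ when the argument matters. Although population GD is nonlinear, its bias decays as in least squares.

**Proposition 2.2 (Bias of population GD).** $\mathrm{Bias}(t)$ is non-increasing in $t$, and
$$\sum_j\lambda_jw_j^{*2}e^{-T\lambda_j}\ \le\ \mathrm{Bias}(t)\ \le\ C\sum_j\lambda_jw_j^{*2}e^{-cT\lambda_j}.$$

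**Spectra with a light tail.** Our upper bound needs no condition on $\Sigma$. The matching results use the following one.

**Assumption 2 (Light tail).** For a constant $K\ge4$, there is an integer $m\in[4n,Kn]$ with $\sum_{j>m}\lambda_j\le Kn\lambda_m$.

This holds if $\lambda_j\asymp j^{-a}$ with $a>1$, if $\lambda_j\asymp e^{-aj}$ with $a>0$, or if $\operatorname{rank}\Sigma\le Kn$. It resembles the fast-decay conditions of Wu et al. (2025b) and Buna et al. (2026), but is imposed at a single scale.

## 3 Upper Bounds for Early-Stopped GD

This section states the main bound, its consequences, and the expansion behind it. The proofs are in Appendix B.

### 3.1 A Bias–Variance Bound

**Theorem 3.1 (A bias–variance bound).** Let $t\ge1$ and $\delta\in(0,1]$ satisfy $D_1+\ln(e/\delta)\le cn$. With probability at least $1-\delta$,
$$\mathcal R(w_t)\ \le\ \|w_t-w^*\|_\Sigma^2\ \lesssim\ \mathrm{Bias}(t)+\frac{D_2+\ln(e/\delta)}n+\Big(\frac{D_1}n\Big)^2 .$$
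The right-hand side with $\delta=1$ also bounds $\mathbb E\,\mathcal C(w_t)$, up to a constant factor.

By Proposition 2.1C, the excess zero-one error obeys the same high-probability bound when $\|w^*\|_\Sigma\asymp1$.

**Comparison with earlier bounds.** For an index set $I$, let $w_I^*$ keep the coordinates of $w^*$ in $I$ and set the others to zero.

**Corollary 3.2.** Fix $k\ge0$, $\delta\in(0,1]$, and $I$ with $\|w_I^*\|<\infty$. There is a deterministic $t\ge0$ such that, with probability at least $1-\delta$,
$$\mathcal R(w_t)\lesssim\|w^*_{I^c}\|_\Sigma^2+\|w_I^*\|\sqrt{\frac{\sum_{j>k}\lambda_j}n}+\frac{k+\ln(e/\delta)}n .$$

Taking $k=0$ gives the bound in Theorem 3.1 of Wu et al. (2025a) without its factor $\ln n$. Taking $I$ to be all indices gives the bound in their Theorem 3.2, without $\ln n$ and without the factor $\|w^*\|$ on $k/n$. The corollary is much weaker than Theorem 3.1, as the next result shows.

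### 3.2 Minimax Rates

Consider the source and capacity conditions
$$\lambda_j\asymp j^{-a},\qquad\lambda_jw_j^{*2}\asymp j^{-b},\qquad a,b>1.\tag{1}$$

**Corollary 3.3 (Minimax optimality).** Assume (1), $\eta t\asymp n^{a/b}$, and $\ln(e/\delta)\le cn$. With probability at least $1-\delta$,
$$\mathcal R(w_t)\lesssim n^{-(b-1)/b}+\ln(e/\delta)/n .$$
Conversely, every estimator $\hat w$ has $\mathbb E\,\mathcal R(\hat w)\gtrsim\mathbb E\,\mathcal C(\hat w)\gtrsim n^{-(b-1)/b}$ for some $w^*$ with $\lambda_jw_j^{*2}=j^{-b}$.

The gain is polynomial for every pair $(a,b)$:

| | $1<b\le a+1$ | $b>a+1$ |
|---|---|---|
| Wu et al. (2025a) | $\tilde O\big(n^{-(b-1)/(a+b-1)}\big)$ | $\tilde O\big(n^{-a/(a+1)}\big)$ |
| Corollary 3.3 | $\Theta\big(n^{-(b-1)/b}\big)$ | $\Theta\big(n^{-(b-1)/b}\big)$ |

**Stopping time.** A standard hold-out argument removes the need to know $w^*$.

**Proposition 3.4 (Validation).** Let $\mathcal T:=\{0,1,2,4,\dots,2^M\}$, and let $\hat t\in\mathcal T$ minimize the logistic loss of $w_t$ on $n$ fresh examples. If $\ln(e|\mathcal T|/\delta)\le cn$, then with probability at least $1-\delta$,
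$$\mathcal R(w_{\hat t})\le3\min_{t\in\mathcal T}\mathcal R(w_t)+C\ln(e|\mathcal T|/\delta)/n .$$

Rounding $t$ up to a power of two increases the bound in Theorem 3.1 by at most a factor of four. For fixed $\eta$ and large $n$, the choice $M=\lceil\ln^2n\rceil$ thus attains the rate of Corollary 3.3 without knowledge of $a$ or $b$.

### 3.3 Linearization of the GD Path

Let $H(w):=\nabla^2L(w)$, $H_s:=H(\bar w_s)$, and $\xi(w):=\nabla\hat L(w)-\nabla L(w)$. Define
$$\zeta_0=0,\qquad\zeta_{s+1}=(I-\eta H_s)\zeta_s-\eta\,\xi(\bar w_s).$$
The population path is deterministic, so $\zeta_t$ is an average of $n$ independent centered vectors. We use the dual pair of norms
$$\|v\|_+:=\|v\|_{\Sigma+I/T},\qquad\|v\|_-:=\|v\|_{(\Sigma+I/T)^{-1}}.$$

**Theorem 3.5 (Linearization).** Let $t\ge1$, $\delta\in(0,1]$, and $\varepsilon^2:=(D_1+\ln(en/\delta))/n$. If $\varepsilon\le c$, then with probability at least $1-\delta$,
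$$\|w_t-\bar w_t\|_+\lesssim\varepsilon,\qquad\|w_t-\bar w_t-\zeta_t\|_+\lesssim\varepsilon^2 .$$

An energy inequality controls $\Delta_s:=w_s-\bar w_s$ only on average over $s$. To reach the last iterate without losing a logarithm, we apply the inequality a second time, to $s(\Delta_s-\Delta_{s-1})$. This requires control of the empirical third derivative along the population velocity, which we obtain by clipping.

## 4 Lower Bounds for Early-Stopped and Asymptotic GD

The proofs for this section are in Appendix C.

### 4.1 Logistic Risk and Calibration Error

**Theorem 4.1 (The trade-off).** Suppose that $T\lambda_1\ge1$.

- **A.** If $D_1\le cn$, then $\mathbb E\,\mathcal C(w_t)\ge c\big(\mathrm{Bias}(t)+D_2/n\big)-C(D_1/n)^2$.
- **B.** If Assumption 2 holds and $D_2\le cn$, then
$$\mathbb E\,\mathcal C(w_t)\ \asymp\ \mathbb E\min\{1,\mathcal R(w_t)\}\ \asymp\ \mathrm{Bias}(t)+\frac1n\sum_j\min\{1,\eta t\lambda_j\}^2 .$$

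Part B holds for each fixed $w^*$, with no prior and no worst case over a class. It covers all stopping times from $T=1/\lambda_1$ until the variance is of constant order.

**Future direction.** Without Assumption 2, the two bounds match when $D_1^2\le cnD_2$. We do not claim that the term $(D_1/n)^2$ is sharp outside this range.

### 4.2 Zero-One Error

On separable data, GD converges in direction to the maximum $\ell_2$-margin classifier (Soudry et al., 2018; Ji and Telgarsky, 2018). That classifier lies in the span of the features, so the next theorem applies to it.

**Theorem 4.2 (A constant lower bound).** Suppose that Assumption 2 holds and $w^*\ne0$. With probability at least $1-Ce^{-cn}$, every $u\in\operatorname{span}\{x_1,\dots,x_n\}$ with $\min_iy_ix_i^\top u>0$ satisfies
$$\mathcal E(u)-\mathcal E(w^*)\gtrsim\|w^*\|_\Sigma .$$

This proves the conjecture in Section 4.2 of Wu et al. (2025a) for light-tailed spectra. Their own lower bound covers interpolators outside the span as well, but it decays with $n$ and requires a sparse signal and a rank of order $n\ln n$. Under (1), the excess zero-one error of early-stopped GD is $O(n^{-(b-1)/b})$, while that of asymptotic GD does not tend to zero.

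## 5 Early Stopping versus $\ell_2$-Regularization

For $\lambda>0$, let $u_\lambda:=\arg\min_u\hat L(u)+\frac\lambda2\|u\|^2$. Wu et al. (2025a) showed that $w_t$ and $u_{1/(\eta t)}$ have comparable norms and directions. Their risks can nevertheless differ polynomially. The proof of the next theorem is in Appendix D.

**Theorem 5.1 (GD dominates $\ell_2$-regularization).** Suppose that Assumption 2 holds and $n\ge C$. The following hold for every deterministic $\lambda>0$.

- **A.** We have
$$\mathbb E\,\mathcal C(u_\lambda)\gtrsim\min\Big\{1,\ \sum_j\frac{\lambda_jw_j^{*2}}{(1+\lambda_j/\lambda)^2}+\frac{D_2(1/\lambda)}n\Big\}.$$
- **B.** There is a deterministic $t\ge0$ with $\mathbb E\,\mathcal C(w_t)\lesssim\mathbb E\,\mathcal C(u_\lambda)$.
- **C.** Under (1), $\mathbb E\,\mathcal R(u_\lambda)\gtrsim\mathbb E\,\mathcal C(u_\lambda)\gtrsim n^{-2a/(2a+1)}$.

By part C and Corollary 3.3, GD is polynomially better whenever $b>2a+1$. For example, take $a=2$ and $b=10$. GD attains $n^{-9/10}$, no choice of $\lambda$ beats $n^{-4/5}$, and the earlier guarantee for GD was $n^{-2/3}$.

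## 6 Related Works

**Early stopping for classification.** The closest works are Wu et al. (2025a) and Buna et al. (2026). The latter treat a different model, a Gaussian mixture with label flips, so neither their results nor ours formally contain the other. In our notation their upper bound has the form $D_1/n+1/T$, up to lower-order terms, at an oracle stopping time. For $\lambda_j\asymp j^{-a}$ this gives $n^{-a/(a+1)}$, which corresponds to the single source exponent $b=a+1$. Their lower bounds are a minimax bound and a bound of order $1/\ln n$ for interpolators. Wei et al. (2019) analyze averaged kernel boosting iterates for targets of bounded norm. Paik et al. (2025) derive risk bounds for generalized linear models from basic inequalities. Amir et al. (2022) compare empirical and population GD paths in Euclidean norm to obtain $n^{-1/2}$ rates. Theorem 3.5 refines that type of comparison in the Gaussian logistic model.

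**Explicit regularization.** Marteau-Ferey et al. (2019) prove fast rates for $\ell_2$-regularization with self-concordant losses. Beugnot et al. (2021) reach smoother targets with iterated Tikhonov regularization. Both assume bounded features and $\|w^*\|<\infty$. Theorem 5.1 is a logistic counterpart of the least-squares comparison of Wu et al. (2025b). The quantity $D_2/n$ is the variance term familiar from ridge regression (Tsigler and Bartlett, 2023).

**Interpolation.** In linear regression, a light spectral tail rules out benign overfitting (Bartlett et al., 2020). Theorem 4.2 is an analogue for classification. Montanari et al. (2019) compute the limiting error of the maximum-margin classifier in the proportional regime.

**Techniques.** The Gaussian formulas for $\nabla L$ and $\nabla^2L$ are standard (see, e.g., Chen and Mazumdar, 2026). Lemma B.1 adapts classical time-weighted energy estimates for parabolic equations. Lemma B.2 follows the variational argument of Zhivotovskiy (2024). Splitting a random vector into a peaky part and a spread part, as in Lemma B.3, is a standard device in covariance estimation (see Adamczak et al., 2010).

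## 7 Conclusion

For light-tailed spectra, we determined the risk of early-stopped GD up to constant factors. It is minimax optimal under all source and capacity conditions, and it dominates $\ell_2$-regularization. The upper bound holds for every spectrum. Our proofs use Gaussian features and a well-specified model, and our constants depend on $B$. In contrast, the slow-rate bound of Wu et al. (2025a) has universal constants and extends to misspecified models. Sharp bounds under misspecification, for large $B$, or in the benign overfitting regime remain open.

---

## A Basic Results

For $g\sim\mathcal N(0,1)$ and $r\ge0$, define
$$\alpha(r):=\mathbb E\,\sigma'(rg),\qquad\beta(r):=\mathbb E\,g^2\sigma'(rg).$$
Both functions are positive and non-increasing. Stein's identity gives $r\alpha(r)=\mathbb E\,g\sigma(rg)$, so $\beta=(r\alpha)'\le\alpha\le1/4$. Set $\mu:=\beta(B)$, $r_*:=\|w^*\|_\Sigma$, and $\alpha_*:=\alpha(r_*)$.

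Let $r=\|w\|_\Sigma$ and $v=\Sigma w/r$, with $v=0$ if $r=0$. Decomposing $x$ into $(x^\top w/r)v$ and an independent remainder gives
$$\nabla L(w)=\Sigma\big(\alpha(r)w-\alpha_*w^*\big),\qquad H(w)=\alpha(r)\Sigma-\big(\alpha(r)-\beta(r)\big)vv^\top.\tag{2}$$
From this and Hölder's inequality,
$$\beta(r)\Sigma\preceq H(w)\preceq\Sigma/4,\qquad|\nabla^3L(w)[u_1,u_2,u_3]|\lesssim\|u_1\|_\Sigma\|u_2\|_\Sigma\|u_3\|_\Sigma.\tag{3}$$

### A.1 Proof of Proposition 2.1

Taylor's theorem and (3) give $\mathcal R\le\rho^2/8$, and $\mathcal R\ge\beta(B+1)\rho^2/2$ when $\rho\le1$. Convexity then gives $\mathcal R\gtrsim\rho$ when $\rho\ge1$. This proves A.

Since $\sigma$ is bounded and Lipschitz, $\mathcal C\le\min\{1,\rho^2\}$. By convexity and Cauchy–Schwarz,
$$\mathcal R(w)\le\mathbb E\big[(\sigma(x^\top w)-\sigma(x^\top w^*))\,x^\top(w-w^*)\big]\le\rho\sqrt{\mathcal C(w)}.$$
Together with A, this proves B.

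The excess zero-one error is the integral of $\tanh(|x^\top w^*|/2)$ over the event that the two classifiers disagree. In planar polar coordinates it equals
$$\frac1\pi\int_0^\vartheta\mathbb E\tanh\big(r_*\varrho\sin(\psi)/2\big)\,d\psi,\qquad\varrho^2\sim\chi_2^2 .$$
Since $\mathbb E\tanh(z\varrho)\asymp z$ for $0\le z\le B$, this is of order $r_*(1-\cos\vartheta)$. Finally, $\rho\ge r_*\sin\vartheta$ if $\vartheta\le\pi/2$, and $\rho\ge r_*$ otherwise. Hence $\rho^2\ge r_*^2(1-\cos\vartheta)/2$. ∎

### A.2 Proof of Proposition 2.2

Assume $w^*\ne0$, since otherwise $\bar w_s=0$ for all $s$. Put $r_s:=\|\bar w_s\|_\Sigma$ and $\alpha_s:=\alpha(r_s)$. By (2), $\bar w_{s,j}=\theta_{s,j}w_j^*$, where
$$\theta_{0,j}=0,\qquad\theta_{s+1,j}=(1-\eta\lambda_j\alpha_s)\theta_{s,j}+\eta\lambda_j\alpha_* .$$
If all $\theta_{s,j}\in[0,1]$, then $\alpha_s\ge\alpha_*$, so all $\theta_{s+1,j}\in[0,1]$. Moreover,
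$$\theta_{s+2,j}-\theta_{s+1,j}=(1-\eta\lambda_j\alpha_{s+1})(\theta_{s+1,j}-\theta_{s,j})+\eta\lambda_j(\alpha_s-\alpha_{s+1})\theta_{s,j}.$$
If $\theta_{s+1}\ge\theta_s$ coordinatewise, then $\alpha_s\ge\alpha_{s+1}$, so $\theta_{s+2}\ge\theta_{s+1}$. By induction, each $\theta_{s,j}$ lies in $[0,1]$ and is non-decreasing in $s$. In particular, the bias is non-increasing.

Let $e_{s,j}:=1-\theta_{s,j}$ and $\rho_s:=1-\alpha_*/\alpha_s\ge0$. Then
$$e_{s+1,j}=e_{s,j}-\eta\lambda_j\alpha_s(e_{s,j}-\rho_s).\tag{4}$$
Thus $e_{t,j}\ge(1-\eta\lambda_j/4)^t\ge e^{-T\lambda_j/2}$, which gives the lower bound.

For the upper bound, let $p_j:=\lambda_jw_j^{*2}/r_*^2$ and $\kappa:=1-4\mu\in(0,1)$. Since $(r\alpha)'\ge\mu$ on $[0,B]$,
$$r_*(\alpha_s-\alpha_*)=\alpha_s(r_*-r_s)-(r_*\alpha_*-r_s\alpha_s)\le(\alpha_s-\mu)(r_*-r_s).$$
Jensen's inequality gives $r_s/r_*\ge\sum_ip_i\theta_{s,i}$. Hence $\rho_s\le\kappa\sum_ip_ie_{s,i}$. Monotonicity and (4) imply $e_{s,j}\ge\rho_s$, so replacing $\alpha_s$ by $\mu$ in (4) gives an upper bound. With $h_j:=\eta\mu\lambda_j$,
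$$e_{s+1,j}\le(1-h_j)e_{s,j}+h_j\kappa\sum_ip_ie_{s,i}.$$

Consider a Markov chain that, in state $j$, rings with probability $h_j$ at each step. At a ring it dies with probability $1-\kappa$, and otherwise draws a new state from $p$. Its survival probabilities satisfy the last display with equality. So $e_{t,j}$ is at most the probability of surviving $t$ steps from state $j$.

The number $N$ of rings until death has $\Pr(N=k)=(1-\kappa)\kappa^{k-1}$. It is independent of the successive states $J_1=j,J_2,J_3,\dots$. Condition on $N$ and on the states, and let $h:=\min_{l\le N}h_{J_l}$ and $z:=\sqrt\kappa$. The conditional survival probability is at most
$$\Pr\big(\mathrm{Bin}(t,h)\le N-1\big)\le z^{-(N-1)}e^{-(1-z)ht}\le z^{-(N-1)}\sum_{l\le N}e^{-(1-z)h_{J_l}t}.$$
Since $\mathbb E[Nz^{-(N-1)}]<\infty$, we obtain $e_{t,j}\lesssim e^{-cT\lambda_j}+\sum_ip_ie^{-cT\lambda_i}$. Substitute this into $\mathrm{Bias}(t)=r_*^2\sum_jp_je_{t,j}^2$ and apply Jensen's inequality. ∎

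### A.3 Two Auxiliary Lemmas

For a sequence $(z_s)$, write $\partial z_s:=s(z_s-z_{s-1})$ and $\partial z_0:=0$. Let $\Gamma$ be the polygonal path through $\bar w_0,\dots,\bar w_t$. When analyzing GD, we orient the eigenvectors so that all $w_j^*\ge0$.

**Lemma A.1.** The path $\Gamma$ has an $n^{-1/2}$-net in $\|\cdot\|_+$ with at most $2B^2n+1$ points. Moreover, $\|\partial\bar w_s\|_+\lesssim1$ for $s\le t$.

*Proof.* We have $\theta_{t,j}\le\min\{1,T\lambda_j\}$, so $\|\bar w_t\|_+^2\le2B^2$. If $w$ precedes $w'$ on $\Gamma$, then $0\le w\le w'$ coordinatewise, so $\|w'-w\|_+^2\le\|w'\|_+^2-\|w\|_+^2$. The points at which $\|w\|_+^2$ is a multiple of $1/n$ therefore form the net.

Let $d_s:=\bar w_s-\bar w_{s-1}$ and $A_s:=\int_0^1H(\bar w_{s-1}+\tau d_s)\,d\tau$. Then $\mu\Sigma\preceq A_s\preceq\Sigma/4$ and $d_{s+1}=(I-\eta A_s)d_s$. Hence
$$\|d_{s+1}\|^2\le\|d_s\|^2-\eta\mu\|d_s\|_\Sigma^2,\qquad\|d_{s+1}\|_{A_s}\le\|d_s\|_{A_s}.$$
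The descent lemma gives $\sum_s\|d_s\|^2\le2\eta L(0)$, so $\|d_s\|^2\le2\eta/s$. It follows that $\|\partial\bar w_s\|^2/T\le2$ and that $\sum_{l\ge k}\|d_l\|_\Sigma^2\le2/(\mu k)$.

On the range $\lceil s/2\rceil\le l\le s$ we therefore have $\sum_l\|d_l\|_\Sigma\lesssim1$ and $\min_l\|d_l\|_\Sigma\lesssim1/s$. By (3),
$$\|d_{l+1}\|^2_{A_{l+1}}\le\big(1+C\|d_l\|_\Sigma+C\|d_{l+1}\|_\Sigma\big)\|d_l\|^2_{A_l}.$$
Iterating from the minimizing $l$ up to $s$ gives $\|d_s\|_\Sigma\lesssim1/s$. ∎

**Lemma A.2.** Suppose that Assumption 2 holds, $\theta\in(0,1]$, and $D_2\le\theta^2n$. Let $V:=D_2/n$ and $V_\theta:=\frac1n\sum_{j:\,\nu_j<\theta}\nu_j^2$. Then
$$D_1/n\le V/\theta+2K\sqrt{V_\theta}.$$
In particular, $(D_1/n)^2\le9K^2D_2/n$ whenever $D_2\le n$.

*Proof.* At most $n$ indices have $\nu_j\ge\theta$, and they contribute at most $D_2/\theta$ to $D_1$. The other indices up to $m$ contribute at most $\sqrt{mnV_\theta}$. There are at least $3n$ of them, so $T\lambda_m=\nu_m\le\sqrt{V_\theta}$. The indices beyond $m$ then contribute at most $KnT\lambda_m\le Kn\sqrt{V_\theta}$. The last claim is the case $\theta=1$. ∎

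## B Upper Bounds for Early-Stopped GD

Write $\hat H:=\nabla^2\hat L$ and $\|A\|_\pm:=\sup_{\|u\|_+\le1}\|Au\|_-$. We use two standard facts about a matrix $Z$ with independent standard Gaussian entries (see Vershynin, 2018, Chapters 5, 7 and 8).

- **(G1)** Let the sets $\mathcal U,\mathcal V$ have Euclidean radii $r_{\mathcal U},r_{\mathcal V}$ and Gaussian widths $g_{\mathcal U},g_{\mathcal V}$. By Chevet's inequality and Gaussian concentration, with probability at least $1-e^{-z}$,
$$\sup_{u\in\mathcal U,\,v\in\mathcal V}v^\top Zu\lesssim r_{\mathcal U}g_{\mathcal V}+r_{\mathcal V}g_{\mathcal U}+r_{\mathcal U}r_{\mathcal V}\sqrt z .$$
- **(G2)** If $Z$ is $N\times n$, its least singular value is at least $\sqrt N-\sqrt n-z$ with probability at least $1-2e^{-z^2/2}$.

Both (G1) and Lemma B.2 below are dimension-free. They extend to $\mathbb H$ by taking increasing finite-dimensional subspaces.

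### B.1 An Energy Inequality

For a horizon $1\le k\le t$, define the time averages
$$[z]_+^2:=\frac1k\sum_{s=1}^k\|z_s\|_+^2,\qquad[f]_-^2:=\frac1k\sum_{s=0}^{k-1}\|f_s\|_-^2 .$$

**Lemma B.1.** Let $z_0=0$ and $z_{s+1}=(I-\eta H_s)z_s+\eta f_s$. For every horizon $k\le t$,
$$[z]_+\lesssim[f]_-,\qquad[\partial z]_++\|z_k\|_+\lesssim[f]_-+[\partial f]_- .$$

*Proof.* Take the inner product of the recursion with $z_{s+1}$. For $P=I-\eta H_s$ we have $2\langle z_{s+1},Pz_s\rangle\le\|z_{s+1}\|_P^2+\|z_s\|^2$. Hence
$$\|z_{s+1}\|^2+\eta\mu\|z_{s+1}\|_\Sigma^2\le\|z_s\|^2+2\eta\|z_{s+1}\|_+\|f_s\|_- .$$
Summing shows that $\max_{s\le k}\|z_s\|^2$ and $\eta\mu\sum_{s\le k}\|z_s\|_\Sigma^2$ are each at most $2\eta k[z]_+[f]_-$. Since $\eta k\le T$, we get $[z]_+\le(2/\mu+2)[f]_-$.

Differencing the recursion gives
$$\partial z_{s+1}=(I-\eta H_s)\partial z_s+\eta\big(\partial f_s+f_s-H_sz_s-(\partial H_s)z_{s-1}\big),$$
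where the last term is zero for $s=0$. By (3) and Lemma A.1, $\|H_s\|_\pm+\|\partial H_s\|_\pm\lesssim1$. The first claim applied to $\partial z$ therefore gives $[\partial z]_+\lesssim[f]_-+[\partial f]_-$. Finally, $kz_k=\sum_{s=1}^k(\partial z_s+z_{s-1})$, so $\|z_k\|_+\le[\partial z]_++[z]_+$. ∎

### B.2 Concentration Near the Population Path

**Lemma B.2.** Let $0\preceq S\preceq I$, $A\ge1$, and $n\varepsilon^2\ge\max\{1,\operatorname{tr}S\}$. Let $Q,Q_1,\dots,Q_n$ be i.i.d. continuous bilinear forms such that
$$\mathbb E\big[Q(u,v)^2\exp(\varepsilon|Q(u,v)|/A)\big]\le A\quad\text{whenever }\|u\|_S,\|v\|_S\le1 .$$
With probability at least $1-e^{-n\varepsilon^2}$,
$$\sup_{\|u\|,\|v\|\le1}\Big|\frac1n\sum_iQ_i(u,v)-\mathbb EQ(u,v)\Big|\le36A\varepsilon .$$
The same statement holds for linear forms.

*Proof.* Let $\tau:=\varepsilon/(9A)$ and $\gamma:=n\varepsilon^2$. On the set $\Theta:=\{\|u\|_S,\|v\|_S\le3\}$,
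$$\ln\mathbb Ee^{\tau(Q-\mathbb EQ)}\le\tfrac12\tau^2\,\mathbb E\big[Q^2e^{\tau|Q|}\big]\le\varepsilon^2 .$$
Let $\pi:=\mathcal N(0,I/\gamma)^{\otimes2}$. By Markov's inequality, $\int_\Theta\exp(\tau\sum_i(Q_i-\mathbb EQ))\,d\pi\le e^{2\gamma}$ with probability at least $1-e^{-\gamma}$. On this event, the Donsker–Varadhan inequality gives
$$\tau\sum_i\int(Q_i-\mathbb EQ)\,d\pi'\le2\gamma+\mathrm{KL}(\pi'\|\pi)$$
for every probability measure $\pi'$ on $\Theta$.

Given $u,v$ in the unit ball, let $\pi'$ be the law of $(u+g,v+g')$. Here $g,g'$ are independent $\mathcal N(0,I/\gamma)$ vectors, each conditioned to have $S$-norm at most $2$. Each conditioning event is symmetric and has probability at least $3/4$. So $\int(Q_i-\mathbb EQ)\,d\pi'=(Q_i-\mathbb EQ)(u,v)$, and $\mathrm{KL}(\pi'\|\pi)\le\gamma+2\ln(4/3)\le2\gamma$. The deviation is thus at most $4\gamma/(n\tau)=36A\varepsilon$. Replacing $u$ by $-u$ gives the absolute value. For linear forms, use one Gaussian factor. ∎

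In the rest of B.2 and in B.3, $\varepsilon\le1$ is as in Theorem 3.5, so $e^{-n\varepsilon^2}\le\delta/n$. We apply Lemma B.2 after the substitution $u\mapsto(\Sigma+I/T)^{-1/2}u$, with $S=\Sigma(\Sigma+I/T)^{-1}$ and $\operatorname{tr}S\le D_1$. Its hypothesis is then checked on the unit ball of $\|\cdot\|_\Sigma$, and its conclusion holds on the unit ball of $\|\cdot\|_+$.

In particular, let $\omega$ be a fixed function with $|\omega|\le1/\varepsilon$ and $\mathbb E\,\omega(x)^8\lesssim1$. The form $\omega(x)(x^\top u)(x^\top v)$ satisfies the hypothesis by Cauchy–Schwarz, because $\mathbb E\exp(|x^\top u\,x^\top v|/4)\le\sqrt2$. So with probability at least $1-\delta/n$,
$$\Big\|\frac1n\sum_i\omega(x_i)x_ix_i^\top-\mathbb E\,\omega(x)xx^\top\Big\|_\pm\lesssim\varepsilon.\tag{5}$$

For $v\in\mathbb R^n$, write $|v|_p:=(\frac1n\sum_i|v_i|^p)^{1/p}$. Products, minima and absolute values of such vectors are taken entrywise. Put $h_\Delta:=\min\{1,|X\Delta|\}$.

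**Lemma B.3.** There is an event $\Omega_0$ of probability at least $1-C\delta$ on which the following hold for all $u,\Delta\in\mathbb H$.

1. We can write $Xu=p_u+q_u$ with $|p_u|_2\lesssim\varepsilon\|u\|_+$ and $|q_u|_4\lesssim\|u\|_+$.
2. $|Xu|_2\lesssim\|u\|_+$ and $|h_\Delta\cdot Xu|_2\lesssim(\varepsilon+\|\Delta\|_+)\|u\|_+$.
3. For all $w$, $\|\hat H(w+\Delta)-\hat H(w)\|_\pm\lesssim\varepsilon+\|\Delta\|_+$.
4. For all $w\in\Gamma$, $\|\xi(w)\|_-\lesssim\varepsilon$ and $\|\hat H(w+\Delta)-H(w)\|_\pm\lesssim\varepsilon+\|\Delta\|_+$.

*Proof.* Let
$$\mathcal V:=\big\{v\in\mathbb R^n:\ \|v\|_{\ell_2}\le1/(\varepsilon\sqrt n),\ \|v\|_{\ell_{4/3}}\le n^{-1/4}\big\}.$$
By duality, its support function at $z$ is $\min\{|p|_2/\varepsilon+|q|_4:p+q=z\}$. Its radius is at most $1/(\varepsilon\sqrt n)$, and its Gaussian width is at most $3^{1/4}$. The set $\mathcal U:=\{\Sigma^{1/2}u:\|u\|_+\le1\}$ has radius at most $1$ and width at most $\sqrt{D_1}\le\varepsilon\sqrt n$. Item 1 follows from (G1) with $z=n\varepsilon^2$.

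The first part of item 2 is immediate. For the second, let $r=\|\Delta\|_+$. Then
$$|h_\Delta|_4\le|p_\Delta|_2^{1/2}+|q_\Delta|_4\lesssim\sqrt{\varepsilon r}+r\lesssim\varepsilon+r,\qquad|h_\Delta\cdot Xu|_2\le|p_u|_2+|h_\Delta|_4|q_u|_4 .$$

Since $\sigma'$ is bounded and Lipschitz, $|v^\top(\hat H(w+\Delta)-\hat H(w))u|\le|h_\Delta\cdot Xu|_2|Xv|_2$. This gives item 3.

At each point $w$ of the net in Lemma A.1, apply (5) with $\omega=\sigma'(x^\top w)$. Also apply Lemma B.2 to the linear form $u\mapsto\ell'(yx^\top w)\,yx^\top u$, which is dominated by $|x^\top u|$. A union bound gives $\|\xi(w)\|_-+\|\hat H(w)-H(w)\|_\pm\lesssim\varepsilon$ on the net, with failure probability at most $C\delta$. By item 2 and (3), the maps $\xi$ and $H$ are $C$-Lipschitz in these norms. Since $n^{-1/2}\le\varepsilon$, item 4 follows using item 3. ∎

Define the nonlinear remainder $N$, and its derivative $F$ with respect to $w$ in a direction $d$:
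$$N(w,\Delta):=\nabla\hat L(w+\Delta)-\nabla\hat L(w)-H(w)\Delta,$$
$$F(w,\Delta,d):=\big(\hat H(w+\Delta)-\hat H(w)\big)d-\nabla^3L(w)[d,\Delta,\cdot\,].$$
On $\Omega_0$, item 3 and (3) give
$$\|F(w,\Delta,d)\|_-\lesssim(\varepsilon+\|\Delta\|_+)\|d\|_+\quad\text{for all }w,\Delta,d.\tag{6}$$
For deterministic $w$ and $d$, this improves by one order.

**Lemma B.4.** For each fixed pair $(w,d)$ there is an event $\Omega(w,d)$ of probability at least $1-\delta/n$ such that, on $\Omega_0\cap\Omega(w,d)$,
$$\|F(w,\Delta,d)\|_-\lesssim(\varepsilon+\|\Delta\|_+)^2\|d\|_+\quad\text{for all }\Delta .$$

*Proof.* Normalize $\|d\|_+=1$. Let $\phi$ clip a real number to $[-1/\varepsilon,1/\varepsilon]$, so that $|z-\phi(z)|\le\varepsilon z^2$. Let $\Omega(w,d)$ be the event (5) for $\omega(x):=\sigma''(x^\top w)\phi(x^\top d)$.

Write $Xd=b'+b''$ with $b':=\phi(Xd)$. Entrywise,
$$|b''|\le|p_d|+\varepsilon q_d^2,\qquad|b'|\le\min\{|p_d|,1/\varepsilon\}+|q_d| .$$
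Hence $|b''|_2\lesssim\varepsilon$ and $|b'|_4\lesssim1$. With $r:=\|\Delta\|_+$, it follows that
$$|b'\cdot X\Delta|_2\le|p_\Delta|_2/\varepsilon+|b'|_4|q_\Delta|_4\lesssim r .$$

Fix $u$ with $\|u\|_+\le1$, and let $e_i:=\sigma'(x_i^\top(w+\Delta))-\sigma'(x_i^\top w)$. Then $\langle u,F\rangle$ is the sum of four terms:
$$\begin{aligned}
&\frac1n\sum_ie_i\,b_i''\,x_i^\top u\ +\ \frac1n\sum_i\big(e_i-\sigma''(x_i^\top w)x_i^\top\Delta\big)\,b_i'\,x_i^\top u\\
&\quad+\ u^\top\Big(\frac1n\sum_i\omega(x_i)x_ix_i^\top-\mathbb E\,\omega(x)xx^\top\Big)\Delta\ -\ \mathbb E\big[\sigma''(x^\top w)\big(x^\top d-\phi(x^\top d)\big)\,x^\top\Delta\;x^\top u\big].
\end{aligned}$$
We bound their absolute values in turn.

- Since $|e|\le h_\Delta$, the first is at most $|b''|_2|h_\Delta\cdot Xu|_2\lesssim\varepsilon(\varepsilon+r)$.
- The Taylor remainder in the second is at most $Ch_\Delta|X\Delta|$ entrywise. So this term is at most $C|b'\cdot X\Delta|_2|h_\Delta\cdot Xu|_2\lesssim r(\varepsilon+r)$.
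- The third is at most $C\varepsilon r$ by (5).
- The fourth is at most $\varepsilon\,\mathbb E[(x^\top d)^2|x^\top\Delta||x^\top u|]\lesssim\varepsilon r$. ∎

### B.3 Proof of Theorem 3.5

Work on $\Omega_0$. Put $\Delta_s:=w_s-\bar w_s$, $\xi_s:=\xi(\bar w_s)$, and $N_s:=N(\bar w_s,\Delta_s)$. Then
$$\Delta_{s+1}=(I-\eta H_s)\Delta_s-\eta(\xi_s+N_s).$$
The derivative of $\xi$ is $\hat H-H$. So Lemmas A.1 and B.3 give $\|\xi_s\|_-+\|\partial\xi_s\|_-\lesssim\varepsilon$ for $s\le t$.

*First-order bound.* Let $r_0\le1$ be a small constant. Fix $k\le t$, and suppose inductively that $\|\Delta_s\|_+\le r_0$ for all $s<k$. With $\bar w_{s,\tau}:=(1-\tau)\bar w_{s-1}+\tau\bar w_s$, we have for $s\ge1$
$$\partial N_s=s\big(N(\bar w_s,\Delta_s)-N(\bar w_s,\Delta_{s-1})\big)+M_s,\qquad M_s:=\int_0^1F(\bar w_{s,\tau},\Delta_{s-1},\partial\bar w_s)\,d\tau .$$
Set $M_0:=0$. We have $N(w,0)=0$, and the derivative of $N$ in $\Delta$ is $\hat H(w+\Delta)-H(w)$. At horizon $k$, item 4 of Lemma B.3 therefore gives
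$$[N]_-\le C(\varepsilon+r_0)[\Delta]_+,\qquad[\partial N]_-\le C(\varepsilon+r_0)[\partial\Delta]_++[M]_- .\tag{7}$$
By (6) and Lemma A.1, $[M]_-\lesssim\varepsilon+[\Delta]_+$. None of these constants depends on $k$ or $r_0$.

The first inequality of Lemma B.1 now reads $[\Delta]_+\le C\varepsilon+C(\varepsilon+r_0)[\Delta]_+$. For small $r_0$ and $\varepsilon$, this gives $[\Delta]_+\lesssim\varepsilon$. The second inequality then reads
$$[\partial\Delta]_++\|\Delta_k\|_+\le C\varepsilon+C(\varepsilon+r_0)[\partial\Delta]_+ .$$
Hence $[\partial\Delta]_++\|\Delta_k\|_+\le C_1\varepsilon$, with $C_1$ independent of $k$. When $C_1\varepsilon\le r_0$, the induction continues to $k=t$. This proves the first claim.

*Second-order bound.* Take the horizon $k=t$. We now know that (7) holds with $C_1\varepsilon$ in place of $r_0$. So $[N]_-\lesssim\varepsilon^2$ and $[\partial N]_-\lesssim\varepsilon^2+[M]_-$. Let
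$$\Pi:=\frac1t\sum_{s=1}^{t-1}\int_0^1\mathbf 1\{\Omega(\bar w_{s,\tau},\partial\bar w_s)\text{ fails}\}\,d\tau .$$
Since $\mathbb E\,\Pi\le\delta/n$, we have $\Pi\le1/n\le\varepsilon^2$ with probability at least $1-\delta$. Use Lemma B.4 where its event holds, and (6) elsewhere. By Jensen's inequality,
$$[M]_-^2\lesssim\varepsilon^4+\Pi\varepsilon^2\lesssim\varepsilon^4 .$$
The sequence $\Delta_s-\zeta_s$ solves the recursion of Lemma B.1 with $f_s=-N_s$. Therefore $\|\Delta_t-\zeta_t\|_+\lesssim\varepsilon^2$.

The total failure probability is at most $C\delta$. Replacing $\delta$ by $\delta/C$ changes $\varepsilon$ only by a constant factor. ∎

### B.4 Proof of Theorem 3.1

**Lemma B.5 (The linear term).** If $D_2+\ln(e/\delta)\le n$, then $\|\zeta_t\|_\Sigma^2\lesssim(D_2+\ln(e/\delta))/n$ with probability at least $1-\delta$. Moreover, for every $j$,
$$\mathbb E[\lambda_j\zeta_{t,j}^2]\gtrsim\nu_j^2/n,\qquad\mathbb E[\lambda_j^2\zeta_{t,j}^4]\lesssim\nu_j^4/n^2 .$$

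*Proof.* For one example $(x,y)$, let $\bar y:=(1+y)/2$ and $f_s:=(\bar y-\sigma(x^\top\bar w_s))x$. Define $U_0=0$ and $U_{s+1}=(I-\eta H_s)U_s+\eta f_s$. Then $\zeta_t$ is the average of $n$ independent copies of $U_t-\mathbb EU_t$. We prove two bounds in the sub-exponential norm $\|\cdot\|_{\psi_1}$.

First, fix $u$ and $1\le k\le t$. By Lemma B.1, the linear map $(f,\partial f)\mapsto\langle u,z_k\rangle$ is bounded by $C\|u\|_-([f]_-+[\partial f]_-)$. The Hahn–Banach and Riesz theorems give deterministic vectors $a_s,b_s$ with $\frac1k\sum_{s<k}(\|a_s\|_+^2+\|b_s\|_+^2)\lesssim\|u\|_-^2$ such that
$$\langle u,U_k\rangle=\frac1k\sum_{s<k}\big(\langle a_s,f_s\rangle+\langle b_s,\partial f_s\rangle\big).$$
Here $|\langle a_s,f_s\rangle|\le|x^\top a_s|$ and $|\langle b_s,\partial f_s\rangle|\le|x^\top b_s||x^\top\partial\bar w_s|$. By Lemma A.1,
$$\|\langle u,U_k\rangle\|_{\psi_1}\lesssim\|u\|_- .\tag{8}$$

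Second, use (2) to write $H_s=\alpha_s\Sigma-\gamma_sv_sv_s^\top$. Here $0\le\gamma_s\le1/4$, and $|\langle u,v_s\rangle|\le\|u\|_\Sigma$ for all $u$, so $\|v_s\|_-\le1$. Let $u_s:=\prod_{l=s+1}^{t-1}(I-\eta\alpha_l\Sigma)u$, which satisfies $\|u_s\|_\Sigma\le\|u\|_\Sigma$. Then
$$\langle u,U_t\rangle=\eta\sum_{s<t}\big(\langle u_s,f_s\rangle+\gamma_s\langle u_s,v_s\rangle\langle v_s,U_s\rangle\big).$$
Applying (8) to $\langle v_s,U_s\rangle$ gives
$$\|\langle u,U_t\rangle\|_{\psi_1}\lesssim T\|u\|_\Sigma .\tag{9}$$

Use (8) on the coordinates with $T\lambda_j\ge1$, and (9) on the others. With $S:=\operatorname{diag}(\nu_j^2)$, we obtain
$$\|\langle v,\Sigma^{1/2}U_t\rangle\|_{\psi_1}\lesssim\|v\|_S\quad\text{for all }v.$$
The first claim follows from Lemma B.2 for linear forms, with $(D_2+\ln(e/\delta))/n$ in place of $\varepsilon^2$. The fourth-moment bound follows by taking $v$ to be the $j$-th basis vector and expanding the fourth power of the average.

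For the lower bound, write $U_t=\bar y\,Gx+(\text{a function of }x)$, where
$$G:=\eta\sum_{s<t}(I-\eta H_{t-1})\cdots(I-\eta H_{s+1}).$$
Conditioning on $x$ and using (3),
$$\operatorname{Var}(U_{t,j})\ge\mathbb E\big[\sigma'(x^\top w^*)(Gx)_j^2\big]\ge\mu\lambda_jG_{jj}^2 .$$
Each $v_s$ has non-negative coordinates. So $I-\eta H_s$ dominates the non-negative diagonal matrix $I-\eta\Sigma/4$ entrywise. Therefore $\lambda_jG_{jj}\ge4\big(1-(1-\eta\lambda_j/4)^t\big)\ge\nu_j/2$, which proves the claim. ∎

*Proof of Theorem 3.1.* The hypothesis forces $n\ge1/c$, so $\varepsilon$ is small. Combine Theorem 3.5 and Lemma B.5, each at level $\delta/2$, with the decomposition
$$w_t-w^*=(\bar w_t-w^*)+\zeta_t+(w_t-\bar w_t-\zeta_t).$$
The high-probability bound follows because $\varepsilon^4\lesssim(D_1/n)^2+\ln(e/\delta)/n$. After halving $c$, that bound is available for all $\delta$ with $\ln(e/\delta)\le cn$. Integrating over this range and using $\mathcal C\le1$ gives the bound in expectation, since $e^{-cn}\lesssim1/n$. ∎

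### B.5 Proofs of Corollaries 3.2 and 3.3 and Proposition 3.4

*Proof of Corollary 3.2.* Let $W:=\|w_I^*\|$, $\tau:=\sum_{j>k}\lambda_j$, and
$$\gamma:=W\sqrt{\tau/n}+(k+\ln(e/\delta))/n .$$
If $\gamma\ge c$, take $t=0$ and use $\mathcal R(0)\le B^2/8$. If $W^2/\gamma<\eta$, take $t=0$ and use $\|w_I^*\|_\Sigma^2\le W^2/\eta\le\gamma$. Otherwise choose $t$ with $W^2/\gamma\le T\le2W^2/\gamma$. Proposition 2.2 gives $\mathrm{Bias}(t)\lesssim\gamma+\|w^*_{I^c}\|_\Sigma^2$. Also $D_2\le D_1\le k+T\tau\le3n\gamma$. Now apply Theorem 3.1. ∎

*Proof of Corollary 3.3.* Under (1) with $T\gtrsim1$, we have $D_1\asymp D_2\asymp T^{1/a}$ and
$$\mathrm{Bias}(t)\lesssim\sum_jj^{-b}e^{-cTj^{-a}}\lesssim T^{-(b-1)/a}.$$
Theorem 3.1 gives the upper bound.

For the lower bound we use Assouad's argument. Let $w_j^*=\pm(j^{-b}/\lambda_j)^{1/2}$ with independent uniform signs. Flipping sign $j$ changes the law of the sample by a KL divergence of at most $nj^{-b}/2$, by Proposition 2.1A. By Pinsker's inequality, every estimator gets the sign of coordinate $j\ge n^{1/b}$ wrong with probability at least $1/4$. Since $\sum_jj^{-b}<\infty$, Proposition 2.1B gives
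$$\mathcal C(\hat w)\gtrsim\sum_jj^{-b}\,\mathbf 1\{\hat w_jw_j^*\le0\}.$$
The average of the right-hand side over the signs and the data is at least $cn^{-(b-1)/b}$. ∎

*Proof of Proposition 3.4.* Condition on the training sample, and let $\gamma^2:=\ln(e|\mathcal T|/\delta)/n$. The loss difference $\ell(yx^\top w_t)-\ell(yx^\top w^*)$ is dominated by $|x^\top(w_t-w^*)|$, so it is sub-Gaussian. With probability at least $1-\delta$, for all $t\in\mathcal T$, its validation average differs from $\mathcal R(w_t)$ by at most
$$C\gamma\|w_t-w^*\|_\Sigma\le C\gamma\big(\sqrt{\mathcal R(w_t)}+\mathcal R(w_t)\big)\le\tfrac12\mathcal R(w_t)+C\gamma^2 .$$
Here we used Proposition 2.1A and that $\gamma$ is small. The claim follows from the definition of $\hat t$. ∎

## C Lower Bounds for Early-Stopped and Asymptotic GD

### C.1 Proof of Theorem 4.1

Since $D_2\ge1$, the hypotheses force $n$ to be large. In part B, Lemma A.2 shows that $D_1/n$ is small and that $(D_1/n)^2\lesssim D_2/n$. The upper bound in part B thus follows from Theorem 3.1 and Proposition 2.1B.

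For the lower bounds, let $\Omega$ be the event of Theorem 3.5 with $\delta=1/n$. On $\Omega$ we have $\|w_t-w^*\|_\Sigma\lesssim1$. So Proposition 2.1B gives
$$\mathbb E\,\mathcal C(w_t)\gtrsim P:=\mathbb E\big[\mathbf 1_\Omega\|w_t-w^*\|_\Sigma^2\big].$$
Let $Y_j:=\sqrt{\lambda_j}(\bar w_t-w^*+\zeta_t)_j$. Since $\zeta_t$ is centered, Lemma B.5 gives
$$\mathbb EY_j^2\ge\lambda_j(\bar w_t-w^*)_j^2+c\nu_j^2/n,\qquad\mathbb EY_j^4\lesssim(\mathbb EY_j^2)^2 .$$
By Cauchy–Schwarz, $\mathbb E[\mathbf 1_\Omega Y_j^2]\ge(1-Cn^{-1/2})\mathbb EY_j^2\ge\frac12\mathbb EY_j^2$.

Let $R:=w_t-\bar w_t-\zeta_t$. For every index set $J$,
$$\|w_t-w^*\|_\Sigma^2\ge\frac12\sum_{j\in J}Y_j^2-\sum_{j\in J}\lambda_jR_j^2 .$$
Take first all indices, and then $J=\{j:\nu_j<\theta\}$ for $\theta\in(0,1]$. In the second case $\sum_{j\in J}\lambda_jR_j^2\le\theta\|R\|_+^2$. With $V$ and $V_\theta$ defined as in Lemma A.2, we obtain
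$$P\ge c\big(\mathrm{Bias}(t)+V\big)-C\varepsilon^4,\qquad P\ge cV_\theta-C\theta\varepsilon^4.\tag{10}$$
Here $\varepsilon^4\lesssim(D_1/n)^2+V\ln^2(n)/n$, because $V\ge1/n$. The first inequality in (10) proves part A.

For part B, Lemma A.2 gives, provided $V\le\theta^2$,
$$\varepsilon^4\le CV_\theta+C\kappa V,\qquad\kappa:=V/\theta^2+\ln^2(n)/n .$$
The constants here and in (10) do not depend on $\theta$. Fix a constant $\theta$ small enough that the second inequality in (10) yields $V_\theta\lesssim P+\kappa V$. Then $\varepsilon^4\lesssim P+\kappa V$, and the first inequality in (10) gives
$$\mathrm{Bias}(t)+V\le CP+C\kappa V .$$
If the constant in the hypothesis $D_2\le cn$ is small enough, then $V\le\theta^2$ and $C\kappa\le1/2$. This proves part B. ∎

### C.2 Proof of Theorem 4.2

The next lemma says that, within the span of the features, a small population error forces a small error on the sample. It needs no bound on the norm.

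**Lemma C.1.** Suppose that Assumption 2 holds. With probability at least $1-Ce^{-cn}$,
$$\|X(u-w^*)\|\lesssim\sqrt n\,\|u-w^*\|_\Sigma\quad\text{for all }u\in\operatorname{span}\{x_1,\dots,x_n\},$$
and $\|X(\Sigma+\lambda I)^{-1/2}\|\lesssim\sqrt n$ for all positive $\lambda\ge\lambda_m$.

*Proof.* Let the subscripts $\le$ and $>$ denote the coordinates up to $m$ and beyond $m$. Write $X_\le=Z\Sigma_\le^{1/2}$ with $Z$ standard Gaussian. By (G1) and Assumption 2, with probability at least $1-Ce^{-n}$,
$$\|Z\|\lesssim\sqrt n,\qquad\|X_>\|\lesssim\sqrt{n\lambda_m},\qquad\|X_>w_>^*\|\lesssim\sqrt n\,\|w_>^*\|_\Sigma .$$
This proves the second claim. It also proves the first claim if $\lambda_m=0$, so assume $\lambda_m>0$.

Let $z:=(w_j^*/\sqrt{\lambda_j})_{j\le m}$, and let $P_\perp$ project onto a fixed hyperplane of $\mathbb R^m$ orthogonal to $z$. In an orthonormal basis of this hyperplane, $P_\perp Z^\top$ is an $(m-1)\times n$ standard Gaussian matrix. Since $m-1\ge3n$, (G2) shows that its least singular value is at least $c\sqrt n$ with probability at least $1-2e^{-n/8}$. For $u=X^\top a$ and $\rho:=\|u-w^*\|_\Sigma$, we get
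$$\rho\ge\|\Sigma_\le(Z^\top a-z)\|\ge\lambda_m\|P_\perp Z^\top a\|\gtrsim\sqrt n\,\lambda_m\|a\| .$$
Consequently,
$$\|X_>u_>\|\le\|X_>\|^2\|a\|\lesssim\sqrt n\,\rho,\qquad\|u_>\|_\Sigma\le\sqrt{\lambda_m}\,\|X_>\|\|a\|\lesssim\rho .$$
The second bound gives $\|w_>^*\|_\Sigma\lesssim\rho$, and hence $\|X_>w_>^*\|\lesssim\sqrt n\,\rho$. Finally, $\|X_\le(u-w^*)_\le\|\le\|Z\|\rho$. Adding the three contributions proves the first claim. ∎

*Proof of Theorem 4.2.* For $g\sim\mathcal N(0,1)$,
$$\Pr(yx^\top w^*\le-r_*)\ge\sigma(-2B)\Pr(1\le|g|\le2)\gtrsim1 .$$
By the Chernoff bound, at least $cn$ examples have $y_ix_i^\top w^*\le-r_*$, with probability at least $1-e^{-cn}$.

Rescale $u$ so that $\|u\|_\Sigma=r_*$. Each such example has $|x_i^\top(u-w^*)|\ge r_*$, because $y_ix_i^\top u>0$. Lemma C.1 then gives
$$2r_*^2(1-\cos\vartheta)=\|u-w^*\|_\Sigma^2\gtrsim r_*^2 .$$
Proposition 2.1C completes the proof. ∎

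## D Early Stopping versus $\ell_2$-Regularization

### D.1 Proof of Theorem 5.1

*Part A.* Let $\lambda':=\max\{\lambda,\lambda_m\}$, $A:=\Sigma^{1/2}(\Sigma+\lambda'I)^{-1}$, and $Y:=A(\nabla\hat L(w^*)+\lambda w^*)$. The optimality condition $\nabla\hat L(u_\lambda)+\lambda u_\lambda=0$ gives
$$Y=\tfrac1nAX^\top\big(\sigma(Xw^*)-\sigma(Xu_\lambda)\big)+\lambda A(w^*-u_\lambda).$$
It also shows that $u_\lambda$ lies in the span of the features. We have $\|\lambda Av\|\le\|v\|_\Sigma$ for all $v$. On the event of Lemma C.1 we also have $\|AX^\top\|\lesssim\sqrt n$, and therefore
$$\|Y\|\lesssim\|u_\lambda-w^*\|_\Sigma .$$

The $j$-th coordinate of $\nabla\hat L(w^*)$ has mean zero, variance $H(w^*)_{jj}/n\asymp\lambda_j/n$, and fourth moment at most $C\lambda_j^2/n^2$. Thus $\mathbb EY_j^4\lesssim(\mathbb EY_j^2)^2$, and
$$\mathbb E\|Y\|^2\asymp\sum_j\frac{\lambda^2\lambda_jw_j^{*2}+\lambda_j^2/n}{(\lambda_j+\lambda')^2}.$$
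Minkowski's inequality gives $\mathbb E\|Y\|^4\lesssim(\mathbb E\|Y\|^2)^2$. By the Paley–Zygmund inequality, $\|Y\|^2\ge\frac12\mathbb E\|Y\|^2$ with probability at least $c$. For $n\ge C$, this event and that of Lemma C.1 hold together with probability at least $c/2$. Proposition 2.1B now gives
$$\mathbb E\,\mathcal C(u_\lambda)\gtrsim\min\{1,\mathbb E\|Y\|^2\}.$$
If $\lambda\ge\lambda_m$, this is the claim. If $\lambda<\lambda_m$, then $\mathbb E\|Y\|^2\gtrsim m/n\ge4$, and the claim holds as well.

*Part B.* If $\lambda>\lambda_1$ or $D_2(1/\lambda)>cn$, part A gives $\mathbb E\,\mathcal C(u_\lambda)\gtrsim\min\{1,r_*^2\}\gtrsim\mathcal C(0)$, and we take $t=0$. Otherwise take $t=\lceil1/(\eta\lambda)\rceil$. Then $1/\lambda\le T\le2/\lambda$, so $T\lambda_1\ge1$ and $D_2(T)\le4D_2(1/\lambda)$. Moreover, $e^{-cT\lambda_j}\lesssim(1+\lambda_j/\lambda)^{-2}$. Theorem 4.1B, Proposition 2.2 and $\mathcal C\le1$ bound $\mathbb E\,\mathcal C(w_t)$ by a constant times the lower bound in part A.

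*Part C.* For $\lambda>\lambda_1$, the bound in part A is at least a constant. For $\lambda\le\lambda_1$, keep only $j=1$ in the sum and use $D_2(1/\lambda)\asymp\lambda^{-1/a}$. This gives
$$\mathbb E\,\mathcal C(u_\lambda)\gtrsim\min\{1,\ \lambda^2+\lambda^{-1/a}/n\}\gtrsim n^{-2a/(2a+1)} .\qquad∎$$
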